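# ARBITRARILY ACCURATE SECANT PRECONDITIONERS WITH LITTLE FILL-IN, IN EXACT ARITHMETIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secant preconditioners make inexact Newton methods superlinearly convergent, but their size grows with their accuracy. We construct structured multisecant preconditioners whose size does not. Let a nonsingular matrix with $\nu$ nonzero entries be ordered so that it vanishes above its $w$-th superdiagonal. After a randomized set-up of $O(w\nu)$ expected operations, the inverse of an arbitrarily close matrix can be stored and applied at cost $O(\nu+w\sqrt\nu)$. No perturbation is needed if that superdiagonal has no zeros. On well-shaped three-dimensional meshes the cost is $O(n^{7/6})$, against order $n^{4/3}$ for nested dissection. The same cost per iteration gives local Q-superlinear convergence for nonlinear systems, with probability one. For positive definite matrices on quasi-uniform $d$-dimensional meshes, we also replace the conjugate gradient bound $O(n\tau)$, $\tau\approx\sqrt\kappa\log(1/\varepsilon)$, by $O(n(\tau\log\tau)^{1-1/d})$, provided that the factor multiplying $n$ is at most $\sqrt n$. Symmetric uniformly elliptic grid problems on a cube, with arbitrary coefficients, are solved in $O(n\log^\beta(1/\varepsilon))$ operations with $\beta<1$. All bounds count arithmetic operations, not bit operations.

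**Key words:** Nonlinear systems, inexact Newton method, secant preconditioners, fill-in, arithmetic complexity.

**AMS:** 65H10, 65F05, 65F08, 65Y20

## 1. Introduction.

Let $F:\mathbb R^n\to\mathbb R^n$ have a sparse Jacobian $J$. An inexact Newton method for $F(x)=0$ takes steps $x_{k+1}=x_k+s_k$ such that

$$\|J(x_k)s_k+F(x_k)\|\le\theta_k\|F(x_k)\|. \tag{1.1}$$

See Dembo, Eisenstat and Steihaug [1982]. Superlinear convergence calls for increasingly accurate linear solves. Direct methods pay for this accuracy in fill-in, and iterative methods pay in inner iterations.

The theory of secant preconditioners of Martínez [1993, 1995] aims to avoid both costs. One of the forms it proposes is

$$B_k^{-1}=C_k^{-1}+R_k, \tag{1.2}$$

where $C_k$ is easy to invert and $R_k$ is a low-rank correction that enforces a secant equation. Under suitable hypotheses the step $-B_k^{-1}F(x_k)$ is eventually always accepted, and convergence is superlinear with one application of $B_k^{-1}$ per iteration. However, the rank of $R_k$ grows with $k$, so that this application can cost $n^2$ operations. This leaves a basic question: how cheap can an arbitrarily accurate preconditioner be?

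Let $A$ have at most $\nu$ nonzero entries, $\nu\ge n$. We say that $A$ has *width* $w$, $1\le w\le n$, if its rows and columns are ordered so that $a_{ij}=0$ for $j>i+w$. Well-shaped three-dimensional meshes give $\nu=O(n)$ and $w=O(n^{2/3})$. To our knowledge, the best available answers for general matrices on such meshes are the following.

Nested dissection (George [1973], Lipton, Rose and Tarjan [1979]) stores order $n^{4/3}$ numbers, and no ordering gives an asymptotically smaller Cholesky factor on a cubic grid. Storage can be reduced by repeating the elimination at every solve (Eisenstat, Schultz and Sherman [1976]). Marching methods (Bank and Rose [1977], Roache [1995]) leave a dense system of order $w$, which again has $n^{4/3}$ entries. The block Krylov representation of Eberly, Giesbrecht, Giorgi, Storjohann and Villard [2007], which builds on Coppersmith [1994] and underlies Peng and Vempala [2021], costs about $n^{3/2}$ for any sparse matrix. Rank-structured solvers such as that of Ho and Ying [2016] are much cheaper, but they rely on ellipticity and their cost grows with the accuracy.

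Our main result, Theorem 2.4, gives a preconditioner of the form (1.2) that costs $O(\nu+w\sqrt\nu)$ to store and to apply. It is the exact inverse of a matrix that is as close to $A$ as we wish. The cost depends neither on this distance nor on the condition number. In three dimensions the orders of magnitude are these, ignoring logarithms in the second row.

| Method | Set-up | Storage | Each solve |
|---|---|---|---|
| Nested dissection | $n^2$ | $n^{4/3}$ | $n^{4/3}$ |
| Block Krylov | $n^2$ | $n^{3/2}$ | $n^{3/2}$ |
| Theorem 2.4, fastest solve | $n^{5/3}$ | $n^{7/6}$ | $n^{7/6}$ |
| Theorem 2.4, least storage | $n^{5/3}$ | $n$ | $n^{4/3}$ |

Fast matrix multiplication brings the set-up of nested dissection below $n^{5/3}$, but does not change its storage or solve cost.

The construction has two parts. A small perturbation of one diagonal makes marching possible for every matrix, and leaves a correction of rank $w$. That correction is then determined by $w$ secant pairs, which have a block Krylov structure and need not be stored. The tools for the second part are those of Eberly et al.

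The perturbation is especially useful when it links systems that were independent. One dense solve then serves all of them, much as one scalar inversion serves many in the device of Montgomery [1987]. Applied to the subproblems of an overlapping Schwarz method, this gains many digits in one sweep of $O(n)$ operations. In every dimension $d\ge2$ we obtain savings by a power over the worst-case bounds of conjugate gradients on quasi-uniform meshes, and of multigrid for symmetric uniformly elliptic problems on a cube. The precise ranges are in Theorems 3.2–3.4. Lower bounds for methods that see only matrix-vector products, such as those of Dereziński, Epperly and Meyer [2026], do not apply, since we use the entries of $A$.

We count arithmetic operations and comparisons, and measure storage in scalars. Arithmetic is exact, except in Theorem 3.3, where floating-point arithmetic is also treated. The ordering is assumed to be given, and $\|\cdot\|$ is the Euclidean or spectral norm.

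Section 2 contains the construction and its use in Newton's method. Section 3 treats mesh problems, and Section 4 discusses the limits of the results.

## 2. Main Algorithm.

We call a matrix $A$ of width $w$ *regular* if $a_{i,i+w}\ne0$ for $1\le i\le n-w$. For any $A$ of width $w$ and $\eta>0$, let $A_\eta$ be obtained by writing $\eta$ in place of each zero entry $a_{i,i+w}$. Then $A_\eta$ is regular, has at most $2\nu$ nonzero entries, and

$$\|A_\eta-A\|\le\eta. \tag{2.1}$$

Let $A$ be regular and nonsingular. Fix an integer $r$ with $1\le r\le\min\{w,\sqrt\nu\}$, and put $m=\lceil w/r\rceil$. The set-up is as follows.

**Step 1.** Separate the first $w$ columns and the last $w$ rows:

$$A=\begin{pmatrix}A_{11}&L\\A_{21}&A_{22}\end{pmatrix},\qquad T=A_{21}-A_{22}L^{-1}A_{11}. \tag{2.2}$$

The block $L$ is lower triangular and nonsingular. The $w\times w$ matrix $T$ is not formed. In Steps 2 and 3, border $T$ by an identity block so that its order is $mr<2w$.

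**Step 2.** Draw $\delta_1,\dots,\delta_m$ and the entries of a diagonal matrix $E$ independently and uniformly from $\{1,\dots,24w^3\}$. Define

$$D=\operatorname{diag}(\delta_1I_r,\dots,\delta_mI_r),\qquad G=DT^TETD,\qquad U=(I_r,\dots,I_r)^T.$$

Compute the symmetric $r\times r$ matrices $M_i=U^TG^{i+1}U$, $0\le i<2m$.

**Step 3.** Let $H_j=(M_{i+k})_{0\le i,k<j}$. If one of $H_1,\dots,H_m$ is singular, return to Step 2. Otherwise store $H_m^{-1}$ in the form given by Lemma 2.3.

Let $\Pi$ select the last $w$ components of a vector, and put

$$C=\begin{pmatrix}A_{11}&L\\I&0\end{pmatrix},\qquad N=\begin{pmatrix}I\\-L^{-1}A_{11}\end{pmatrix}.$$

The first lemma is the classical marching identity.

**Lemma 2.1.** *The matrix $T$ of (2.2) is nonsingular, $\|T^{-1}\|\le\|A^{-1}\|$, and*

$$A^{-1}=C^{-1}+NT^{-1}\Pi(I-AC^{-1}). \tag{2.3}$$

*Products with $C^{-1}$, $N$, $T$ and their transposes cost $O(\nu)$. If $T$ is formed and factored, the set-up costs $O(w\nu+w^3)$, and the storage and each solve with $A$ or $A^T$ cost $O(\nu+w^2)$.*

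**Proof.** We have $AN=\Pi^TT$, and $N$ is injective. So $T$ is nonsingular and $A^{-1}\Pi^T=NT^{-1}$. The first $w$ rows of this identity show that $T^{-1}$ is a submatrix of $A^{-1}$. Since $A$ and $C$ share their first $n-w$ rows, $I-AC^{-1}=\Pi^T\Pi(I-AC^{-1})$. Multiplying by $A^{-1}$ gives (2.3). Each of the listed products needs one substitution with $L$ or $L^T$ and a bounded number of sparse products. $\square$

Next we show that Step 3 is likely to succeed. The choice of $D$ and $U$ is due to Eberly et al. [2007], and the symmetrization $T^TET$ is used by Eberly and Kaltofen [1997].

**Lemma 2.2.** *With probability at least $1/2$, all of $H_1,\dots,H_m$ are nonsingular.*

**Proof.** Regard the random numbers as indeterminates. Let $G_j$ be the leading block of $G$ of order $jr$, and let $U_j$ consist of the first $jr$ rows of $U$.

By the Cauchy–Binet formula, the leading minor of $T^TET$ of order $jr$ is a sum of distinct monomials in the entries of $E$. Their coefficients are the squares of the maximal minors of the first $jr$ columns of $T$. These columns are independent, so $\det G_j$ is a nonzero polynomial.

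Put $V_j=(U_j,G_jU_j,\dots,G_j^{j-1}U_j)$. Then $V_1=I$, and setting $\delta_j=0$ turns $V_j$ into

$$\begin{pmatrix}U_{j-1}&G_{j-1}V_{j-1}\\I_r&0\end{pmatrix}.$$

By induction, $\det V_j$ is a nonzero polynomial. Setting $\delta_{j+1}=\dots=\delta_m=0$ turns $H_j$ into $V_j^TG_jV_j$. Hence $\det H_j$ is a nonzero polynomial too.

The entries of $H_j$ have degree less than $6m$, so $\prod_j\det H_j$ has degree at most $6m^3r\le12w^3$. The lemma of Schwartz [1980] completes the proof. $\square$

The following lemma belongs to the classical theory of Hankel matrices. See Brent, Gustavson and Yun [1980] and Labahn, Choi and Cabay [1990]. We prove it in order to control the storage and the logarithmic factors.

**Lemma 2.3.** *Step 3 can be carried out in $O(mr^3+mr^{2.81}\log(2m)+m^2r^2)$ operations. If it succeeds, each product with $H_m^{-1}$ costs $O(mr^2+m^2r)$. Both computations need $O(mr^2)$ storage.*

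**Proof.** For polynomials $P=\sum P^{(i)}z^i$ and $Q=\sum Q^{(k)}z^k$ with matrix coefficients, define

$$\langle P,Q\rangle=\sum_{i,k}(P^{(i)})^TM_{i+k}Q^{(k)}.$$

Then $\langle zP,Q\rangle=\langle P,zQ\rangle$ and $\langle P,Q\rangle^T=\langle Q,P\rangle$. Put $P_{-1}=0$ and $P_0=I$. If $H_j$ is nonsingular, there is a unique monic $P_j$ of degree $j$ for which $\sigma_{j,i}=\langle z^iI,P_j\rangle$ vanishes for $i<j$. The symmetric matrix $\Gamma_j=\langle P_j,P_j\rangle=\sigma_{j,j}$ is the Schur complement of $H_j$ in $H_{j+1}$. So it suffices to test $\Gamma_0,\dots,\Gamma_{m-1}$ in turn for singularity.

As long as these are nonsingular, orthogonality gives

$$P_{j+1}=zP_j-P_j\alpha_j-P_{j-1}\beta_j, \tag{2.4}$$

where $\alpha_j=\Gamma_j^{-1}\langle P_j,zP_j\rangle$, $\beta_0=0$, and $\beta_j=\Gamma_{j-1}^{-1}\Gamma_j$ for $j\ge1$. Pairing (2.4) with $z^jI$ also gives

$$\alpha_j=\Gamma_j^{-1}(\sigma_{j,j+1}-\sigma_{j-1,j}\beta_j). \tag{2.5}$$

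*Computation of $P_m$ and $P_{m-1}$.* By (2.4),

$$(P_{j+k},P_{j+k-1})=(P_j,P_{j-1})\Phi_{j,k},$$

where $\Phi_{j,k}$ is a $2r\times2r$ polynomial matrix of degree at most $k$. We compute it recursively from the data $\omega_{j,i}=(\sigma_{j,i},\sigma_{j-1,i})$, $\max\{0,j-1\}\le i\le j+2k-1$.

For $k=1$, use (2.5), at cost $O(r^3)$. For $k>1$, put $k'=\lfloor k/2\rfloor$ and first compute $\Phi_{j,k'}$. The data for the remaining $k-k'$ steps are

$$\omega_{j+k',i}=\sum_{l\le k'}\omega_{j,i+l}\Phi_{j,k'}^{(l)},\qquad j+k'-1\le i\le j+2k-k'-1.$$

All indices on the right are available. Compute $\Phi_{j+k',k-k'}$ and multiply the two factors.

Besides the recursive calls, we have used two products of polynomial matrices of degree $O(k)$. We do them by evaluation and interpolation at no more than $3k+1$ integers, with the matrix product of Strassen [1969]. They cost $O(kr^{2.81}+k^2r^2)$ operations and $O(kr^2)$ storage. Starting from $\omega_{0,i}=(M_i,0)$ and summing over the recursion gives the stated bounds. We store $\Gamma_{m-1}^{-1}$ and the values of $P_m$ and $P_{m-1}$ at $1,\dots,2m$, which takes $O(m^2r^2)$ more operations.

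*Products with $H_m^{-1}$.* The coefficients of $P_0,\dots,P_{m-1}$ reduce $H_m$ by congruence to $\operatorname{diag}(\Gamma_j)$. Therefore

$$\mathcal K(x,y):=\sum_{i,k}(H_m^{-1})_{ik}x^iy^k=\sum_{j<m}P_j(x)\Gamma_j^{-1}P_j(y)^T.$$

Multiply by $x-y$ and use (2.4). Since $\alpha_j\Gamma_j^{-1}$ is symmetric and $\beta_j\Gamma_j^{-1}=\Gamma_{j-1}^{-1}$ for $j\ge1$, the sum telescopes:

$$(x-y)\mathcal K(x,y)=P_m(x)\Gamma_{m-1}^{-1}P_{m-1}(y)^T-P_{m-1}(x)\Gamma_{m-1}^{-1}P_m(y)^T. \tag{2.6}$$

Given a block vector $g=(g_0,\dots,g_{m-1})$, put $y_j=m+j$ and solve $g_k=\sum_{j=1}^my_j^k\gamma_j$ for the vectors $\gamma_j$. The blocks of $H_m^{-1}g$ are the coefficients of the polynomial $\sum_j\mathcal K(x,y_j)\gamma_j$.

By (2.6), its values at $x=1,\dots,m$ require $O(m)$ products of an $r\times r$ matrix with a vector, and $2r$ products with the scalar matrix $(1/(i-y_j))$. Interpolation then gives the coefficients. The $2r$ scalar Vandermonde systems cost $O(m^2)$ operations and $O(m)$ storage each (Björck and Pereyra [1970]). $\square$

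We can now prove the main result.

**Theorem 2.4.** *Let $A$ be regular and nonsingular, of width $w$, and let $1\le r\le\min\{w,\sqrt\nu\}$ be an integer. One pass through Steps 1–3 costs $O(w\nu)$ operations and succeeds with probability at least $1/2$. Afterwards, each system $Ax=f$ is solved exactly in $O(\nu w/r)$ operations. The storage never exceeds $O(\nu+wr)$. In particular, one can have either*

*(i) storage and solve cost $O(\nu+w\sqrt\nu)$, or*

*(ii) storage $O(\nu)$ and solve cost $O(\nu+w^2)$.*

*If $A$ is nonsingular but not regular, these statements hold for $A_\eta$, for every $\eta$ with $0<\eta<1/\|A^{-1}\|$. The implied constants are absolute.*

**Proof.** A product with $G$ costs $O(\nu)$, and one with $U$ or $U^T$ costs $O(w)$. Step 2, done column by column, therefore costs $O(mr\nu)=O(w\nu)$. Since $r^2\le\nu$, $mr<2w$ and $m\le w\le\nu$, the cost of Step 3 is also $O(w\nu)$.

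Put $K=(U,GU,\dots,G^{m-1}U)$. This matrix is square and $H_m=K^TGK$. When Step 3 succeeds, $G^{-1}=KH_m^{-1}K^T$, and so

$$T^{-1}=DKH_m^{-1}K^TDT^TE. \tag{2.7}$$

A product with $K^T$ needs $m-1$ products with $G$. By Horner's rule, so does a product with $K$. By Lemma 2.3, applying (2.7) costs

$$O(m\nu+mr^2+m^2r)=O(\nu w/r).$$

The solve is completed by (2.3). The storage is $O(\nu+mr^2)$.

For (i), take $r=\min\{w,\lfloor\sqrt\nu\rfloor\}$. For (ii), take $r=\min\{w,\lfloor\nu/w\rfloor\}$. The last assertion follows from (2.1). $\square$

Formula (2.3) has the form (1.2). When $r$ divides $w$, the columns of $NDK$ and $ANDK$ are $w$ secant pairs that the preconditioner satisfies, and $H_m$ is a weighted Gram matrix of the second family. Stored explicitly, the pairs would occupy order $nw$ locations. Here they are regenerated at every solve.

For regular matrices, the proof of Theorem 2.4 works in every field of characteristic zero or greater than $24w^3$. In a prime field of polynomial size, all scalars have $O(\log n)$ bits. So in the regular case the saving does not come from long numbers.

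We turn to nonlinear systems, where the set-up can be spread over the iterations.

**Local assumptions.** $F$ is continuously differentiable near $x_*$, $F(x_*)=0$, $J(x_*)$ is nonsingular, and $\|J(x)-J(x_*)\|=O(\|x-x_*\|)$. The Jacobians share a pattern with $\nu$ entries and width $w$. Evaluating $F$ and $J$ costs $O(\nu)$.

Write $B(x)=J(x)_\eta$ with $\eta=\|F(x)\|$, stopping if $F(x)=0$. Set up $B_0=B(x_0)$ as in Theorem 2.4 (i), and iterate

$$x_{k+1}=x_k-B_k^{-1}F(x_k). \tag{2.8}$$

At each iteration, also perform $\lceil\nu+w\sqrt\nu\rceil$ operations of a pending pass through Steps 1–3. If that pass ends successfully, its matrix becomes $B_{k+1}$. Otherwise $B_{k+1}=B_k$. Whenever no pass is pending, begin one for $B(x_{k+1})$. This is a version of the method of Shamanskii [1967].

**Theorem 2.5.** *Under the local assumptions, let $\theta\in(0,1)$ and let $x_0$ be close enough to $x_*$. Then (2.8) is well defined and converges to $x_*$, and every step satisfies (1.1) with $\theta_k=\theta$. With probability one, the convergence is finite or Q-superlinear. After the initial set-up, the work of every iteration and the total storage are $O(\nu+w\sqrt\nu)$.*

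**Proof.** Put $e_k=\|x_k-x_*\|$ and write $B_k=B(x_{j(k)})$, where $j(k)\le k$. By (2.1), $\|B_k-J(x_*)\|=O(e_{j(k)})$, so $B_k^{-1}$ is bounded near the solution. The identity

$$x_{k+1}-x_*=B_k^{-1}\big[B_k(x_k-x_*)-F(x_k)\big]$$

gives $e_{k+1}\le c_0(e_{j(k)}+e_k)e_k$ for some constant $c_0$. If $e_0$ is small, induction yields $e_{k+1}\le e_k/2$. The linear residual of the step is $(B_k-J(x_k))B_k^{-1}F(x_k)$, of norm $O(e_0)\|F(x_k)\|$. This gives (1.1).

Each pass lasts $O(\sqrt\nu)$ iterations and has conditional probability at least $1/2$ of success. Hence $j(k)\to\infty$ almost surely, and $e_{k+1}/e_k\to0$. The costs follow from Theorem 2.4. $\square$

## 3. Some particular problems.

**1. Meshes with small separators.** Consider the symmetrized graph of the pattern of $A$. Suppose that each subgraph with $p$ vertices has a separator of size $O(p^\alpha)$, $\alpha>0$, that leaves two parts of at most a fixed fraction of $p$ vertices each. Number the separator first, and then the two parts recursively.

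A vertex among the first $j$ that has a neighbor after $j$ belongs to the separator of a piece containing $j$. The sizes of these pieces decrease geometrically, so there are at most $w=O(n^\alpha)$ such vertices. Thus at least $j-w$ equations involve only the first $j$ unknowns. Sorting the equations by their last unknown gives width $w$.

Well-shaped three-dimensional meshes of bounded degree have $\alpha=2/3$ (Miller, Teng, Thurston and Vavasis [1998]). This gives the last two rows of the table in Section 1. A seven-point matrix on a cubic grid is regular in the lexicographic order if its couplings in one coordinate direction are nonzero. In that case no perturbation is made.

**2. Many subdomains at the price of one.** Fix $d\ge2$ and a positive integer $c$. We call a matrix *$d$-dimensional* if its unknowns are attached to given points of $\mathbb Z^d$, at most $c$ to each point, and coupled unknowns are at distance at most $c$ in the maximum norm. We take the coordinates to be $O(n)$, so that sorting them has linear cost. This class includes discretizations on quasi-uniform meshes.

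From now on, constants may depend on $c$ and $d$, and all algorithms are deterministic. The next theorem combines Lemma 2.1 with the restricted Schwarz method of Cai and Sarkis [1999] and the decay argument of Demko, Moss and Smith [1984].

**Theorem 3.1.** *Let $A$ be $d$-dimensional and symmetric, with spectrum in $[1,\kappa]$. For every integer $\ell\ge1$, a set-up of $O(n\ell^{d-1}+\ell^{3d-3})$ operations yields an operator $X$ such that*

$$\|X-A^{-1}\|=O(e^{-2\ell/\sqrt\kappa}). \tag{3.1}$$

*Storing $X$, and applying $X$ or $X^T$, cost $O(n+\ell^{2d-2})$. Each row of $X$ has $O(\ell^{2d-2})$ nonzero entries.*

**Proof.** Divide $\mathbb Z^d$ into cubes of side $c\ell$. Enlarge each occupied cube by adding its $3^d-1$ neighbors, and let $A_i$ be the corresponding principal submatrix of $A$. Put $\mathcal A=\operatorname{diag}(A_i)$. Its order is at most $3^dn$, and its spectrum lies in $[1,\kappa]$.

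Let $\mathcal R$ copy a vector to the enlarged cubes.  Let $\mathcal E$ recover each component from the enlargement of its own cube. Then $\|\mathcal R\|\le3^{d/2}$ and $\|\mathcal E\|=1$.

Order each block lexicographically. There is an integer $w=\Theta(\ell^{d-1})$ such that $\mathcal A$ vanishes at distance more than $w/2$ from its diagonal. Each block has order $O(\ell^d)=O(w^2)$. So we can collect consecutive blocks into groups of order between $w^2$ and $O(w^2)$, except that the last group may be smaller.

Treat each group as one matrix of width $w$, and perturb it with $\eta=8^{-\ell}$. A last group of order at most $w$ is simply factored. Call the resulting matrix $\widetilde{\mathcal A}$, and define

$$X=\mathcal E\widetilde{\mathcal A}^{-1}\mathcal R.$$

By Lemma 2.1, a group costs $O(w^3)$ to set up, and $O(w^2)$ to store and to solve. There are $O(1+n/w^2)$ groups. This proves everything except (3.1).

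Let $\rho$ be the Chebyshev polynomial of degree $\ell$ for $[1,\kappa]$, normalized by $\rho(0)=1$. The polynomial $\varphi(z)=(1-\rho(z))/z$ has degree less than $\ell$, and

$$|\varphi(z)-1/z|\le\delta:=2e^{-2\ell/\sqrt\kappa}\qquad(1\le z\le\kappa).$$

A walk of fewer than $\ell$ steps that starts in a cube stays in its enlargement. Hence $\varphi(A)=\mathcal E\varphi(\mathcal A)\mathcal R$. Also $\|\widetilde{\mathcal A}^{-1}-\mathcal A^{-1}\|\le2\eta\le\delta$. It follows that $\|X-A^{-1}\|\le(2\cdot3^{d/2}+1)\delta$. $\square$

In three dimensions, separate nested dissection factors for the subdomains would cost order $n\ell$ per sweep. That is the cost of $\ell$ Chebyshev steps, so nothing would be gained. Linking the subdomains removes the factor $\ell$.

**3. Linear systems with known spectral bounds.** Let $0<\varepsilon\le1/2$ and $t=\log(1/\varepsilon)$. For positive definite $A$, write $\|x\|_A^2=x^TAx$.

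**Theorem 3.2.** *Let $A$ be $d$-dimensional and symmetric, with spectrum in $[1,\kappa]$. Put*

$$\tau=2+t\sqrt\kappa,\qquad\lambda=(\tau\log\tau)^{1-1/d}.$$

*If $\lambda\le\sqrt n$, then a vector $x$ with $\|x-A^{-1}f\|_A\le\varepsilon\|A^{-1}f\|_A$ can be computed in $O(n\lambda)$ operations, including the set-up.*

**Proof.** For bounded $\tau$, use conjugate gradients. Otherwise put

$$\ell=\lceil(\tau\log\tau)^{1/d}\rceil,\qquad\kappa_0=\Big(\frac{\ell}{3\log\ell}\Big)^2.$$

In Theorem 3.1 the set-up then costs $O(n\lambda)$, and each application costs $O(n)$.

Suppose that $\kappa\le\kappa_0$. Then $\kappa e^{-\ell/\sqrt\kappa}\le1/\ell$. For large $\ell$, (3.1) therefore gives

$$\|I-A^{1/2}XA^{1/2}\|\le e^{-\ell/\sqrt\kappa}. \tag{3.2}$$

So $\lceil\tau/\ell\rceil=O(\lambda)$ steps $x\leftarrow x+X(f-Ax)$, starting from zero, suffice.

If $\kappa>\kappa_0$, put $\xi=\kappa/(\kappa_0-1)$. The spectrum of $(A+\xi I)/\xi$ lies in $[1,\kappa_0]$. Apply (3.2) to this matrix, rescale, and take the symmetric part. We obtain an operator $\widehat X$ with

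$$\tfrac12(A+\xi I)^{-1}\preceq\widehat X\preceq\tfrac32(A+\xi I)^{-1}.$$

The ratio of the extreme eigenvalues of $\widehat XA$ is at most $3(1+\xi)$. Preconditioned conjugate gradients then need $O(t\sqrt\xi)=O(\tau\log\ell/\ell)=O(\lambda)$ steps. $\square$

For a nonsymmetric matrix with singular values in $[1,\kappa]$, apply the theorem to $A^TA$. This replaces $\sqrt\kappa$ by $\kappa$ and bounds the relative residual.

Marching is unstable. Nevertheless, for bounded $\kappa$ the working precision that it needs here is proportional to the precision requested in the answer.

**Theorem 3.3.** *Let $A$ be $d$-dimensional, not necessarily symmetric, with singular values in $[1,\kappa]$. Let constants also depend on $\kappa$. Then $\|A^{-1}\|_\infty=O(1)$, and a vector $x$ with*

$$\|x-A^{-1}f\|_\infty\le\varepsilon\|A^{-1}f\|_\infty$$

*can be computed in $O((n+t^2)\,t^{1-1/d})$ operations. This remains true in floating-point arithmetic with $O(t)$ digits, in the absence of overflow and underflow.*

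**Proof.** Apply Theorem 3.1 to $A^TA$ with $\ell=\max\{\ell_0,\lceil t^{1/d}\rceil\}$. Each row of $I-XA^TA$ has $O(\ell^{2d-2})$ nonzero entries. So, if the constant $\ell_0$ is large enough,

$$\|I-XA^TA\|_\infty=O(\ell^{d-1}e^{-2\ell/\kappa})\le e^{-\ell/\kappa}\le\tfrac12.$$

Taking $\ell=\ell_0$ gives $\|A^{-1}\|_\infty\le2\|XA^T\|_\infty=O(1)$. In general, $O(1+t/\ell)$ steps

$$x\leftarrow x+XA^T(f-Ax), \tag{3.3}$$

starting from zero, give relative error $\varepsilon/2$. This proves the operation count.

Now let the unit roundoff be $u$. In each group, $L=\eta I+L'$, where $\|L'\|=O(1)$ and the entries of $L'$ lie at least $w/2$ places below the diagonal. The group has order $O(w^2)$, so $L'$ is nilpotent of index $O(w)$. The Neumann series gives

$$\|L^{-1}\|\le\eta^{-O(w)}=2^{O(\ell^d)}=2^{O(t)}.$$

Thus $\|T\|=2^{O(t)}$, while $\|T^{-1}\|\le2$ by Lemma 2.1.

Factor $T$ by Householder QR. Each column of $T$, and each group solve, then takes a bounded number of sparse products, substitutions and QR solves. These operations are normwise stable, with constants polynomial in $w$ (Higham [2002, Chapters 3, 8 and 19]). All matrices and inverses involved have norm $2^{O(t)}$, and different groups are processed separately.

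Hence, for $u\le2^{-c_1t}$ with $c_1$ large, rounding changes a step (3.3) by at most

$$2^{O(t)}u\,(\|x\|_\infty+\|A^{-1}f\|_\infty)\le\frac{\varepsilon}{12}(\|x\|_\infty+\|A^{-1}f\|_\infty).$$

By induction, the relative errors satisfy $e_j\le1$ and $e_{j+1}\le e^{-\ell/\kappa}e_j+\varepsilon/4$. Rounding therefore adds at most $\varepsilon/2$ to the final relative error. $\square$

**4. Elliptic problems with arbitrary coefficients.** Let $p$ be a power of two and $n=p^d$. Let $\Delta_p$ be the positive definite $(2d+1)$-point Dirichlet Laplacian on $\{1,\dots,p\}^d$, with diagonal entries $2d$.

We use the classical fact that $\Delta_p$ has a symmetric multilevel preconditioner of cost $O(n)$, with condition number bounded independently of $p$. See Hackbusch [1985] and Xu [1996]. For the matrices below, it gives accuracy $\varepsilon$ in $O(nt)$ operations. Our coarse problem is an algebraic variant of the localized one of Målqvist and Peterseim [2014].

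**Theorem 3.4.** *Let $A$ be a symmetric $d$-dimensional matrix on this grid, with $\Delta_p\preceq A\preceq\Lambda\Delta_p$. Let constants also depend on $\Lambda$. There is $\beta<1$, depending only on $d$, such that $Ax=f$ can be solved to relative accuracy $\varepsilon$ in the $A$-norm in $O(nt^\beta)$ operations.*

**Proof.** We first prove the following claim. There is $a=a(d)$ such that, for every sufficiently large integer $k$ with $k^a\le n$, a set-up of cost $O(nk^a)$ yields an operator $B^{-1}$ of cost $O(n)$ satisfying

$$\|I-A^{1/2}B^{-1}A^{1/2}\|\le e^{-k/2}. \tag{3.4}$$

Let $q$ be the power of two in $[k^3,2k^3)$. We take $a$ large enough that $q\le p$. Put $\xi=q^{-2}$ and $\delta=e^{-k}$. Divide the grid into cubes of side $q$, and let the columns of $Q$ be their normalized indicator vectors. The discrete Poincaré inequality gives

$$\|v-QQ^Tv\|^2=O(q^2)\,\|v\|_A^2. \tag{3.5}$$

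Hence $A_+=A+\xi QQ^T$ satisfies

$$c_2(A+\xi I)\preceq A_+\preceq A+\xi I \tag{3.6}$$

for a constant $c_2>0$. Define $Z=A_+^{-1}$ and

$$\Psi=\xi ZQ=(I-ZA)Q,\qquad S=\xi I-\xi^2Q^TZQ=Q^TAQ-Q^TAZAQ.$$

The alternative expressions follow from $\xi Q=(A_+-A)Q$. The Woodbury formula gives

$$A^{-1}=Z+\Psi S^{-1}\Psi^T. \tag{3.7}$$

Moreover,

$$y^TSy=\min_v\big\{\|v\|_A^2+\xi\|Q^Tv-y\|^2\big\}.$$

We have $\|Qy\|_A\le\|v\|_A+O(\|Qy-v\|)$ and $\|Qy-v\|^2=\|Q^Tv-y\|^2+\|v-QQ^Tv\|^2$. Together with (3.5), these imply

$$S\preceq Q^TAQ\preceq O(q^2)\,S. \tag{3.8}$$

We approximate $Z$ and $S^{-1}$ in (3.7) separately.

*The fine problem.* Number the points of each cube $1,\dots,q^d$ along a path of lattice neighbors. Introduce unknowns $g_j$ and $y_j$ by

$$g_1=v_1,\qquad g_j=g_{j-1}+v_j,\qquad y_{q^d}=g_{q^d},\qquad y_j=y_{j+1}.$$

With these equations, $Av+\xi q^{-d}y=f$ is equivalent to $A_+v=f$.

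The extended matrix is $d$-dimensional with constants independent of $q$, and has norm $O(1)$. Its auxiliary block has an inverse of norm $O(q^d)$, and its Schur complement is $A_+$, with $\|Z\|=O(q^2)$. So its inverse has norm polynomial in $q$.

Apply Theorem 3.1 to its scaled normal equations, with $\ell$ a sufficiently large fixed power of $k$. Extracting the $v$-block and symmetrizing gives an operator $X$ with $\|X-Z\|\le\delta$. If $a$ is large enough, the set-up costs $O(nk^a)$ and each application costs $O(n)$.

*The coarse problem.* Chebyshev approximation gives a polynomial $\varphi$ of degree $O(q)$ such that

$$\tfrac12(A+\xi I)^{-1}\preceq\varphi(A)\preceq\tfrac32(A+\xi I)^{-1}.$$

By (3.6), the spectrum of $\varphi(A)A_+$ lies in $[c_2/2,3/2]$. Therefore, for some $j=O(k)$, the symmetric matrix

$$Z_j=\sum_{i<j}(I-\varphi(A)A_+)^i\varphi(A)$$

satisfies $\|Z_j-Z\|\le\delta$. It couples only points at distance $O(kq)$.

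It follows that $\widetilde S=Q^TAQ-Q^TAZ_jAQ$ has $O(k^d)$ nonzero entries per column. Each column is obtained by a local computation of cost polynomial in $k$, and we store $\widetilde S$ explicitly. By (3.8),

$$\|S^{-1/2}(\widetilde S-S)S^{-1/2}\|=O(\delta q^2).$$

Since $Q^T\Delta_pQ=q^{-1}\Delta_{p/q}$, the multilevel preconditioner for $\Delta_{p/q}$ gives condition number $O(q^2)$ for $\widetilde S$. Thus $O(qk)$ preconditioned Chebyshev steps define a symmetric operator $Y$ with

$$\|I-S^{1/2}YS^{1/2}\|=O(\delta q^2).$$

Applying $Y$ costs $O(nk^{d+1}/q^{d-1})$, which is $O(n)$ because $q\ge k^3$ and $d\ge2$.

*The preconditioner.* Put

$$\widetilde\Psi=(I-XA)Q,\qquad B^{-1}=X+\widetilde\Psi Y\widetilde\Psi^T.$$

This operator costs $O(n)$. By (3.7), $\|A^{1/2}\Psi S^{-1/2}\|\le1$. By (3.8),

$$\|A^{1/2}(\widetilde\Psi-\Psi)S^{-1/2}\|\le\delta\|A\|\,\|A^{1/2}QS^{-1/2}\|=O(\delta q).$$

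Comparison with (3.7) shows that the left side of (3.4) is $O(\delta q^2)=O(k^6e^{-k})$. This proves the claim.

Finally, take $k=\lceil t^{1/(2a+1)}\rceil$. If $k$ is bounded, use the classical $O(nt)$ method. If $n<k^a$, Gaussian elimination costs $O(n^3)=O(nk^{2a})$. Otherwise, iteration with $B^{-1}$ costs $O(nk^a+nt/k)$. The theorem follows with $\beta=2a/(2a+1)$. $\square$

**5. Superlinear convergence independent of $n$.** For well-conditioned mesh problems, Theorem 3.3 gives a quantitative form of superlinear convergence with bounded work.

**Theorem 3.5.** *Let $F(x_*)=0$ and $\|J(x_*)\|,\|J(x_*)^{-1}\|\le\Lambda$. On the ball $\|x-x_*\|_\infty\le1/\Lambda$, suppose that $J$ has a fixed $d$-dimensional pattern, that evaluating $F$ and $J$ costs $O(n)$, and that*

$$|J_{ij}(x)-J_{ij}(y)|\le\Lambda\|x-y\|_\infty.$$

*There is $\rho>0$ such that, if $\|x_0-x_*\|_\infty\le\rho$ and $t\le\sqrt n$, an inexact Newton method reaches $\|x-x_*\|_\infty\le\varepsilon$ in $O(nt^{1-1/d})$ operations. The radius and the constants depend only on $c$, $d$ and $\Lambda$.*

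**Proof.** Rows and columns have boundedly many entries. So, for small $\rho$, the singular values of $2\Lambda J(x)$ lie in $[1,4\Lambda^2]$ on the ball of radius $\rho$. Put $\theta_k=2^{-2^k-1}$, and use Theorem 3.3 to find $s_k$ with

$$\|s_k+J(x_k)^{-1}F(x_k)\|_\infty\le\theta_k\|J(x_k)^{-1}F(x_k)\|_\infty.$$

This is the criterion of Ypma [1984]. Since $\|J(x_k)^{-1}\|_\infty=O(1)$, the errors $e_k=\|x_k-x_*\|_\infty$ satisfy $e_{k+1}\le\theta_ke_k+c_3e_k^2$. If $\rho\le\min\{1/2,1/(4c_3)\}$, induction gives $e_k\le2\rho\,2^{-2^k}$.

Stop at the first $k$ with $2^{-2^k}\le\varepsilon$. Every earlier step has $\log(1/\theta_k)=O(2^k)=O(t)$ and costs $O(n2^{k(1-1/d)})$. Summing these costs proves the theorem. $\square$

In this range of accuracies, work equal to $j$ sweeps of $O(n)$ operations gives an error of at most $\exp(-c_4j^{d/(d-1)})$, with $c_4>0$ independent of $n$.

## 4. Final remarks.

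Our preconditioners have the structured form proposed by Martínez, but their secant pairs come from Jacobian products at one point, rather than from successive nonlinear iterates. They require the entries of the Jacobian. We make no new assertion about the Broyden or column-updating formulae.

The results concern arithmetic complexity. As in the approximate algorithms studied by Bini [1980], the perturbation saves operations at the price of longer numbers. Theorem 3.3 bounds this price for well-conditioned systems, but we claim no saving in bit complexity. Over the reals, Theorem 2.4 should not be expected to work in fixed precision. For the bit model, see Kelner [2026], who also gains by passing to a nearby system, with a different purpose.

Three questions remain. The first is whether the bound $O(\nu+w\sqrt\nu)$ holds for the exact inverse of every nonsingular matrix of width $w$. The second is whether the exponent $7/6$ in three dimensions can be lowered to $1$. The third concerns patterns without small separators. There $w$ is of order $n$, Theorem 2.4 reduces essentially to the known block Krylov bound, and we do not know whether well-conditioned systems can be solved in $o(n\log(1/\varepsilon))$ operations uniformly in $n$.
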